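# Instance-Optimal Regret in Threshold Policy Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold policy treats the individuals whose index lies above a cutoff. Crippa (2025) shows that smoothing the empirical welfare gives regret of order $n^{-2h/(2h+1)}$ at a fixed distribution. His result needs a unique optimal cutoff, a treatment effect that crosses zero with nonzero slope, and a known number $h$ of derivatives for the effect and for the density of the index. This paper removes these conditions. First, I introduce the Tournament Welfare Maximizer (TWM) policy and bound its regret in finite samples, for any law of the index and any shape of the effect, given a bound on conditional second moments. Next, I show that the bound is optimal distribution by distribution, up to a factor $\log\log n$ in the sample size and an additive term of order $(\log\log n)/n$. The factor cannot be reduced. In the smooth case, the targeted regret quantile is $o(n^{-2h/(2h+1)})$ without knowledge of $h$. An example shows that the gain over both empirical and smoothed welfare maximization can be polynomial in $n$.

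## 1 Introduction

Eligibility for a program is often settled by comparing one number with a cutoff. How well an experiment can locate the best cutoff depends on the population. The treatment effect may change sign quickly, stay near zero over a long range, or change sign several times. The index may be continuous, bunched at round numbers, or discrete. The policymaker seldom knows which of these cases she faces.

Crippa (2025) analyzes a regular case, in which the optimal threshold is unique, the index has a smooth positive density near it, and the conditional average treatment effect (CATE) has a nonzero slope there. The regret of the Empirical Welfare Maximizer (EWM) is then of order $n^{-2/3}$. His Theorem 4 and its corollary show that, given $h\ge2$ derivatives and a kernel and bandwidth chosen for $h$, the Smoothed Welfare Maximizer (SWM) has regret of order $n^{-2h/(2h+1)}$. These results are pointwise and asymptotic, and he leaves their optimality open.

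The first contribution of this paper is a policy whose guarantee needs none of this structure. The Tournament Welfare Maximizer (TWM) compares thresholds two at a time and chooses the amount of smoothing separately for each pair. Theorem 1 bounds its regret by a local modulus of the distribution that generated the data. The optimum may be non-unique, the CATE may be flat or discontinuous, and the index need not have a density.

The second contribution is a matching lower bound at each distribution with noisy outcomes. Theorem 2 constructs two nearby distributions, about as smooth at the optimum as the given one, such that every policy incurs the modulus at one of them. This holds even for a policy designed for those two distributions. The upper and lower bounds differ by a factor $\log\log n$ in the sample size, and Theorem 3 shows that this gap is unavoidable.

I then return to the smooth case. One TWM policy attains the minimax rate $n^{-2h/(2h+1)}$ for all integers $h\geq 2$ up to a chosen degree, with no smoothness of the density. At each fixed distribution of the kind Crippa studies, its regret quantile is of strictly smaller order. Finally, I give distributions with a linear CATE on which EWM and SWM cannot beat $n^{-2/3}$, while TWM attains $(\log\log n)/n$.

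The results concern a regret quantile chosen in advance, and they do not provide a limit law. The policy also requires a known bound on a conditional second moment.

### 1.1 Related Literature

Following Manski (2004), the policy learning literature mostly evaluates a rule by its worst case over a class of distributions (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Margin and smoothness conditions give faster worst-case rates (Audibert and Tsybakov, 2007; Kitagawa and Tetenov, 2018). The benchmark used here changes with the distribution.

Several results on threshold estimation are close to mine. Horowitz (1992, 1993) introduces smoothed maximum score estimation and proves its rate optimal. Merkl and Mohammadi (2007) prove an $n^{-2/3}$ lower bound for classification thresholds with continuously differentiable densities. They also show that local linear fits can make the pointwise constant arbitrarily small, which anticipates the second part of my Theorem 5. Feng, Ning and Zhao (2019) obtain nearly minimax rates for high-dimensional linear thresholds and adapt to smoothness. These results assume smooth densities and curvature at a unique optimum.

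Measuring difficulty by two hard alternatives goes back to Donoho and Liu (1991). Cai and Low (2015), and Cai, Chen and Zhu (2023), use such a benchmark at each convex function, the latter to estimate its minimizer. Welfare need not be concave in the threshold, and I am not aware of an earlier distribution-by-distribution optimality result for threshold policies.

The construction combines known ideas. Selection by pairwise comparison is used by Baraud, Birgé and Sart (2017) and by Lugosi and Mendelson (2020). The choice of smoothing is a variant of the method of Lepski (1990), in the confidence interval form of Goldenshluger and Nemirovski (1997). The treatment of heavy tails follows Catoni (2012), and smoothness is measured by local polynomial approximation as in Calderón and Zygmund (1961). Cai and Low (2006) show that adaptation can be free when error is measured in probability. The proof of Theorem 3 uses the mixture over scales familiar from adaptive testing (Spokoiny, 1996; Armstrong, 2015).

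Section 2 describes the problem, Section 3 states the results, Section 4 compares the three policies, and Section 5 concludes. All proofs are in the appendix.

## 2 Overview of the Problem

Let $Y_0,Y_1$ be potential outcomes and $X$ a scalar index. Thresholds range over a compact interval, normalized to $[0,1]$, although $X$ may fall outside it. Welfare and regret are
$$W(t)=\mathbb E[Y_1\mathbf 1\{X>t\}+Y_0\mathbf 1\{X\le t\}],\qquad \mathcal R(t)=\sup_{s\in[0,1]}W(s)-W(t).$$
A policy $\hat t_n$ maps an experimental sample $\{Y_i,D_i,X_i\}_{i=1}^n$ to a threshold. I evaluate it by the $1-\delta$ quantile of its regret,
$$\mathcal R_\delta(\hat t_n,P)=\inf\{r:\ P^n(\mathcal R(\hat t_n)>r)\le\delta\},\qquad 0<\delta\le 1/8.$$

Let $\mu$ be the law of $X$ and $\mu_n$ its empirical counterpart. Write $\mu[g]=\int g\,d\mu$, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the norms of $L^2(\mu)$ and $L^2(\mu_n)$. Functions defined on $[0,1]$ are extended by zero. With $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$,
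$$\Delta(s,t):=W(s)-W(t)=\mu[\tau\mathbf 1_{(s,t]}]\qquad(s<t).$$

EWM estimates $\Delta(s,t)$ from the observations between $s$ and $t$. SWM also borrows from nearby observations, using one bandwidth for all pairs. I let the borrowing depend on the pair. The resulting estimates $\hat\Delta(s,t)$ need not be differences of a single objective function, so the policy picks the threshold whose worst estimated defeat is smallest:
$$\hat t_n\in\arg\min_{t\in[0,1]}\ \max_{s\in[0,1]}\hat\Delta(s,t).\tag{1}$$
The regret of (1) is controlled by the errors in the comparisons that involve an optimal threshold. These comparisons rest on only $O(\log^2 n)$ concentration events, which is why an iterated logarithm appears.

## 3 Formal Results

**Assumption 1** (Identification). *The sample is i.i.d., $Y_0$ and $Y_1$ are integrable, $Y=DY_1+(1-D)Y_0$, and $D$ is independent of $(Y_0,Y_1)$ given $X$. The propensity score $p(x)\in(0,1)$ is known.*

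The score $\Gamma=DY/p(X)-(1-D)Y/(1-p(X))$ then satisfies $\mathbb E[\Gamma\mid X]=\tau(X)$.

**Assumption 2** (Scale and existence). *$\mathbb E[\Gamma^2\mid X=x]\le1$ for $x\in[0,1]$, and $W$ attains its supremum over $[0,1]$.*

Any known bound can be normalized to one by rescaling the outcome. Assumption 2 implies $|\tau|\le1$ on $[0,1]$. Throughout, $t^*$ is any maximizer of $W$.

### 3.1 Tournament Welfare Maximizer Policy

Fix a degree $\ell\ge2$ and let $n\ge16$. Put
$$J=\lceil\log_2n\rceil,\qquad \lambda=\log(1/\delta),\qquad \Lambda=\lambda+\log J,$$
and, for levels $j=0,\dots,J$,
$$\sigma_j=2^{-j},\qquad k_j=\min\Big\{\Lambda,\ \lambda+\min_{h\in\{2,\dots,\ell\}}\Big|j-\frac{J}{2h+1}\Big|\Big\}.$$
Let $A$ be a sufficiently large constant, depending only on $\ell$.

*Averages.* Let $\operatorname{clip}(y)=\max\{-1,\min\{y,1\}\}$. For a function $w$ and $k>0$, let $v$ be the smallest power of two with $v\ge\sum_iw(X_i)^2$, and set
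$$\hat E_k[w]=\frac1{n\alpha}\sum_{i=1}^n\operatorname{clip}\big(\alpha\, w(X_i)\Gamma_i\big),\qquad \alpha=\sqrt{k/v}.$$
Set $\hat E_k[w]=0$ if $w$ vanishes on the sample. For an interval $S$, let $\mathcal E(S)$ be the closed interval with center $\hat E_\Lambda[\mathbf 1_S]$ and radius $A\sqrt{\Lambda\mu_n(S)/n}$.

*Local fits.* For an interval $V$, let $\mathcal P(V)$ be the set of polynomials of degree at most $\ell$ that are bounded by $2$ in absolute value on $V$. Let $(e_i)$ be the Gram–Schmidt orthonormal basis of the span of $\mathbf 1_V,x\mathbf 1_V,\dots,x^\ell\mathbf 1_V$ in $L^2(\mu_n)$. Put $\tilde q_{V,k}=\sum_i\hat E_k[e_i]e_i$, let $\hat q_{V,k}$ minimize $\|q\mathbf 1_V-\tilde q_{V,k}\|_n$ over $\mathcal P(V)$, and define
$$\mathcal C_{V,k}=\big\{q\in\mathcal P(V):\ \|(q-\hat q_{V,k})\mathbf 1_V\|_n\le A\sqrt{k/n}\big\}.$$

*Windows.* The level $j$ window around $x$ is
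$$V_j(x)=[(i-2)\sigma_j,(i+3)\sigma_j]\cap[0,1],\qquad i=\lfloor x/\sigma_j\rfloor.$$
To compare $s<t$, put $I=(s,t]$ and $d_j=\lfloor t/\sigma_j\rfloor-\lfloor s/\sigma_j\rfloor$.

- If $d_j\le1$, the level is *joint*. It uses $V=V_j(s)$ and $k=k_j$.
- If $d_j\ge6$, the level is *split*, and $V_j(s)$ and $V_j(t)$ are disjoint. If one of them contains more than half of the sample points of $I$, the level uses that window and $k=\Lambda$.
- In all other cases the level is skipped.

Each level that is used supplies the closed interval
$$\mathcal I_j=\{\mu_n[q\mathbf 1_{I\cap V}]:q\in\mathcal C_{V,k}\}+\mathcal E(I\setminus V).$$

*Comparisons.* Start from zero. Going through the levels used in increasing order, move each time to the nearest point of $\mathcal I_j$. Finally, move to the nearest point of $\mathcal E(I)$. The result is $\hat\Delta(s,t)$. Set $\hat\Delta(t,s)=-\hat\Delta(s,t)$ and $\hat\Delta(t,t)=0$.

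The TWM policy $\hat t_n$ is the smallest solution of (1). The search is finite, because $\hat\Delta$ changes only when an argument crosses a sample point or a multiple of $\sigma_J$.

#### 3.1.1 Regret of $\hat t_n$

Let $U_r=[t^*-r,t^*+r]\cap[0,1]$, and let $I_t$ be the interval between $t$ and $t^*$, open on the left and closed on the right. The roughness of a function $g$ at $t^*$ is described by
$$b_g(r)=\min_{q\in\mathcal P(U_r)}\|(g-q)\mathbf 1_{U_r}\|.$$
This is nondecreasing in $r$ and at most $\|g\|$. For $N\ge1$, define
$$\mathcal G(\sigma,a)=\big\{g:\ |g|\le1,\ \ \|g\|\le a,\ \ b_g(r)\le b_\tau(64r)\ \text{ for all }r\in[1/N,\sigma]\big\},$$
and let $\mathcal G=\mathcal G(1,N^{-1/2})$. The members of $\mathcal G$ are changes in the CATE that are hard to detect with $N$ observations and are no rougher than the CATE itself. The *local modulus* of $P$ is
$$\Omega_P(N,z)=\sup_{t\in[0,1]}\{z\psi(t)-\mathcal R(t)\},\qquad \psi(t)=\sup_{g\in\mathcal G}|\mu[g\mathbf 1_{I_t}]|+\frac{\|\tau\mathbf 1_{I_t}\|}{\sqrt N}.$$
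The first term of $\psi$ reflects uncertainty about the CATE, and the second reflects uncertainty about the law of the index.

**Theorem 1.** *There is a constant $C_0$, depending only on $\ell$, such that under Assumptions 1 and 2, whenever $N=n/\Lambda\ge1$,*
$$\mathcal R_\delta(\hat t_n,P)\le\Omega_P(N,C_0)+C_0/N.$$

By the Cauchy–Schwarz inequality, $\psi(t)\le2\sqrt{\mu(I_t)/N}$. The regret is therefore always $O(N^{-1/2})$, and it is smaller when welfare falls away from its maximum. Smoothness at $t^*$ reduces it further by shrinking $\mathcal G$.

#### 3.1.2 Optimality of $\hat t_n$

A lower bound requires some noise in the outcome.

**Assumption 3** (Noise). *For some $\nu>0$, $\mathbb E\big[\,|Y_1-\mathbb E[Y_1\mid X]|\ \big|\ X=x\big]\ge\nu$ for $x\in[0,1]$.*

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance between the laws of one observation.

**Theorem 2.** *Let Assumptions 1–3 hold and let $N,z\ge1$. There are a constant $K$, depending only on $(z,\nu)$, and distributions $P_+,P_-$ satisfying Assumption 1 with the same propensity score as $P$, such that:*

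1. *$H^2(P_\pm,P)\le K/N$, $\ \mathbb E_\pm[\Gamma^2\mid X]\le K$ on $[0,1]$, and the CATEs satisfy $(\tau_\pm-\tau)/K\in\mathcal G$;*
2. *every policy $\tilde t_m$ based on $m\le\lambda N/K$ observations satisfies*
$$\max_\pm\mathcal R_\delta(\tilde t_m,P_\pm)\ge\Omega_P(N,z)-K/N.$$

Taking $z=C_0$ and $N=n/\Lambda$ gives the main conclusion.

**Corollary 2.1.** *Under Assumptions 1–3, if $n\ge\Lambda$, the distributions $P_\pm$ of Theorem 2 satisfy*
$$\mathcal R_\delta(\hat t_n,P)\le\inf_{\tilde t_m}\max_\pm\mathcal R_\delta(\tilde t_m,P_\pm)+\frac{(C_0+K)\Lambda}{n}\qquad\text{for all }m\le\frac{n\lambda}{K\Lambda}.$$

The competing policy may know $P$, $P_+$ and $P_-$. For fixed $\delta$, TWM matches it with $O(\log\log n)$ times as many observations. For $\delta\le1/\log n$, a constant multiple suffices. For fixed $\delta$, no policy can do with a factor of smaller order.

**Theorem 3.** *Fix $\delta$ and $z\ge1$, and let $N_n(\log\log n)/n\to\infty$. For all large $n$, no policy satisfies $\mathcal R_\delta(\tilde t_n,P)\le\Omega_P(N_n,z)+z/N_n$ at every $P$ obeying Assumptions 1 and 2.*

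### 3.2 Smooth Treatment Effects

Under familiar conditions the bounds become explicit, and the alternatives can be taken to differ from $P$ by a smooth function.

**Assumption 4** (Smoothness). *On $[0,1]$, $X$ has a density with values in $[1/F,F]$. There are $\beta,L>0$ and a polynomial $q$ of degree at most $\ell$, with $q(t^*)=0$, such that $|\tau(x)-q(x)|\le L|x-t^*|^\beta$ on $[0,1]$.*

The second condition holds if $t^*$ is interior and $\tau$ is $\beta$-Hölder with $\beta\le\ell+1$. Define
$$\bar\psi(u)=\min\big\{uN^{-\beta/(2\beta+1)},\sqrt{u/N}\big\},\qquad\bar\Omega_P(N,z)=\sup_{t\in[0,1]}\{z\bar\psi(|t-t^*|)-\mathcal R(t)\}.$$

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold.*

1. *If $N=n/\Lambda\ge1$, then $\mathcal R_\delta(\hat t_n,P)\le\bar\Omega_P(N,C)+C/N$, where $C$ depends only on $(\ell,F,L,\beta)$.*
2. *If Assumption 3 also holds, part 2 of Theorem 2 holds with $\bar\Omega_P$ in place of $\Omega_P$, for distributions $P_\pm$ such that $H^2(P_\pm,P)\le K/N$, the law of $X$ is unchanged, and $\tau_\pm-\tau$ is infinitely differentiable on $[0,1]$ with $\beta$-Hölder norm at most $K$. Here $K$ depends only on $(z,\nu,F,\beta)$.*

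For example, if $\mathcal R(t)\ge c|t-t^*|^{\kappa+1}$ with $\kappa\ge1$, part 1 gives regret of order at most
$$\min\Big\{N^{-\frac{\kappa+1}{2\kappa+1}},\ N^{-\frac{\beta}{2\beta+1}\cdot\frac{\kappa+1}{\kappa}}\Big\}.$$
These are the exponents of Kitagawa and Tetenov (2018) and of Audibert and Tsybakov (2007) for margin exponent $1/\kappa$. TWM attains the better one without knowing $\beta$ or $\kappa$. Conversely, if $\mathcal R(t)\le c'|t-t^*|^2$ and $\beta\ge1$, then $\bar\Omega_P(N,1)$ is at least of order $N^{-2\beta/(2\beta+1)}$. By part 2, no policy improves on that rate over a sufficiently large Hölder ball, even in a shrinking neighborhood of $P$.

## 4 Comparison with the EWM and SWM Policies

In the regular case the iterated logarithm disappears. This is the purpose of the smaller values of $k_j$.

**Theorem 5.** *Fix $\delta$ and an integer $h$ with $2\le h\le\ell$, and let Assumptions 1 and 2 hold.*

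1. *If Assumption 4 holds with $\beta=h$, and $\mathcal R(t)\ge c|t-t^*|^2$ on $[0,1]$, then $\mathcal R_\delta(\hat t_n,P)\le Cn^{-2h/(2h+1)}$, where $C$ depends only on $(\ell,F,L,c,\delta)$.*
2. *Suppose instead that $W$ is continuous, $t^*$ is unique and interior, $X$ has a density bounded away from zero and infinity near $t^*$, and $\tau$ is $h$ times differentiable at $t^*$ with $\tau'(t^*)\ne0$. Then*
$$n^{2h/(2h+1)}\,\mathcal R_\delta(\hat t_n,P)\to0.$$

Part 1 and Theorem 4 show that the SWM rate is the minimax rate for regret quantiles, which addresses the first question left open by Crippa (2025).

Given Assumption 2, the conditions of part 2 follow from those of his Theorem 4, when his smoothness assumption is read, as he reads it, as a condition on both the density and the CATE. With his recommended bandwidth, the rescaled SWM regret converges to a multiple of a noncentral chi-squared variable, so its quantile has a positive limit. The corresponding limit for TWM is zero. This last gain is pointwise, like the superefficiency studied by Brown, Low and Zhao (1997), and by Theorem 4 it cannot be uniform over a Hölder ball.

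When the density is not smooth, the gain can be polynomial.

**Theorem 6.** *For each $n\ge\max\{16,\Lambda\}$ there are two distributions $P_0,P_1$ satisfying Assumptions 1 and 2, with linear CATEs of slope $1/4$ and index densities between $3/5$ and $1$ on $[0,1]$, such that*
$$\max_i\mathcal R_\delta(\hat t_n,P_i)\le C\Lambda/n\qquad\text{and}\qquad\max_i\mathcal R_\delta(\tilde t_n,P_i)\ge cn^{-2/3}$$
*for every policy $\tilde t_n$ that depends only on the pairs $(X_i,\Gamma_i)$ with $\Gamma_i\ne0$. Here $C$ depends only on $\ell$, and $c>0$ is absolute.*

The lower bound covers EWM, and SWM with any kernel and any bandwidth sequence, with ties broken by a fixed rule. Both estimate the product of the CATE and the density, so they inherit the roughness of the density. TWM fits the CATE itself.

## 5 Conclusion

I described the attainable regret of threshold policies by a local modulus and constructed one policy that attains it at every distribution, up to an unavoidable iterated logarithm in the sample size and a nearly parametric remainder. The result needs no unique optimum, nonzero slope, known smoothness, or continuous index.

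Three questions remain. The constant $A$ has not been optimized, and I have not studied the policy numerically. It would also be useful to replace the known moment bound by a local variance estimate. Finally, rule (1) makes sense for linear index policies, but the counting of windows in my proof uses the order of the real line.

## References

Armstrong, T. B. (2015). Adaptive testing on a regression function at a point. *Annals of Statistics* 43.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica* 89.

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Baraud, Y., L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

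Brown, L. D., M. G. Low and L. H. Zhao (1997). Superefficiency in nonparametric function estimation. *Annals of Statistics* 25.

Cai, T. T., R. Chen and Y. Zhu (2023). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

Cai, T. T. and M. G. Low (2006). Adaptation under probabilistic error for estimating linear functionals. *Journal of Multivariate Analysis* 97.

Cai, T. T. and M. G. Low (2015). A framework for estimation of convex functions. *Statistica Sinica* 25.

Calderón, A. P. and A. Zygmund (1961). Local properties of solutions of elliptic partial differential equations. *Studia Mathematica* 20.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48.

Crippa, F. (2025). Regret analysis in threshold policy design. arXiv:2404.11767, version of April 2025.

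Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Feng, H., Y. Ning and J. Zhao (2019). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.

Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

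Lugosi, G. and S. Mendelson (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* 22.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.

Merkl, F. and L. Mohammadi (2007). Optimal third root asymptotic bounds in the statistical estimation of thresholds. *Annals of Statistics* 35.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix: Proofs

The constant $C$ may change from line to line. In Lemmas 1–4 and Theorem 1 it depends only on $\ell$, and $N=n/\Lambda$. The constants in Lemmas 1 and 2 do not depend on $A$.

Write $b_j=b_\tau(4\sigma_j)$, let $q_j\in\mathcal P(U_{4\sigma_j})$ attain this minimum, and put $\xi_j=(\tau-q_j)\mathbf 1_{U_{4\sigma_j}}$.

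A comparison is *anchored* if one of its thresholds is $t^*$. I then call the other threshold $t$, and write $I=I_t$ and $u=|t-t^*|$. A window $V$ of level $j$ is *central* if $U_{\sigma_j}\subset V\subset U_{4\sigma_j}$. Central windows are nonrandom, and there are at most six per level. Three facts follow from the definitions.

- **(G1)** $V_j(x)$ contains all points of $[0,1]$ within $2\sigma_j$ of $x$, and none beyond $3\sigma_j$. Hence $V_{j+1}(x)\subset V_j(x)$.
- **(G2)** $(d_j-1)\sigma_j<u<(d_j+1)\sigma_j$, $\ d_0\le1$, and $d_{j+1}\ge\max\{d_j,2d_j-1\}$. Hence the joint levels come first, the split levels come last, and $d_j\ge2$ implies $d_{j+3}\ge6$.
- **(G3)** In an anchored comparison, the windows of joint levels and the windows $V_j(t^*)$ are central. The only other windows used are the $V_j(t)$ at split levels, which I call *peripheral*.

Lemmas 1 and 2 use the same union bound. We have $\sum_je^{-k_j}\le C\delta$, $e^{-\Lambda}=\delta/J$ and $k_j>2$. Consider $CJ^2$ events with $k=\Lambda$, together with $C$ events with $k=k_j$ for each $j$, each of probability at most $2e^{-C'k}$. If $C'=C'(\ell)$ is large enough, their union has probability at most $\delta/2$.

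### Lemmas

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold in all anchored comparisons.*

*(a) Whenever $\mathcal E(S)$ is computed, $|\hat E_\Lambda[\mathbf 1_S]-\mu_n[\tau\mathbf 1_S]|\le C\sqrt{\mu_n(S)/N}$.*

*(b) Whenever $(V,k)$ is used, $\|\tilde q_{V,k}-\Pi_V\tau\|_n\le C\sqrt{k/n}$, where $\Pi_V$ is the $L^2(\mu_n)$ projection onto the span of the $e_i$.*

*Proof.* Condition on $X_1,\dots,X_n$. For every real $y$, $e^{\operatorname{clip}(y)}\le1+y+y^2$. Fix weights $w_i$, a number $\alpha>0$, a sign, and an ordering of the observations. By Assumption 2, the exponential of the partial sums of
$$\pm\{\operatorname{clip}(\alpha w_i\Gamma_i)-\alpha w_i\tau(X_i)\}-\alpha^2w_i^2$$
is a nonnegative supermartingale starting at one. By the maximal inequality, with probability at least $1-2e^{-C'k}$,
$$\Big|\sum_{i\le m}\Big\{\frac{\operatorname{clip}(\alpha w_i\Gamma_i)}{\alpha}-w_i\tau(X_i)\Big\}\Big|\le\alpha\sum_{i\le m}w_i^2+\frac{C'k}{\alpha}\qquad\text{for all }m.\tag{2}$$
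If $\alpha=\sqrt{k/v}$ and $\sum_{i\le m}w_i^2\le v$, the right side is at most $(1+C')\sqrt{kv}$.

In (a), every nonempty $S$ is an interval with one end at $t^*$ or at an endpoint of some $V_j(t^*)$. Its sample points therefore form an initial segment of one of $CJ$ sequences, and $v$ takes at most $J+1$ values. So (a) follows from $CJ^2$ applications of (2) with $w_i=1$.

In (b), apply (2) to each of the at most $\ell+1$ basis functions of each window. Central windows account for $C$ events per level. It remains to count the peripheral windows, all of which have $k=\Lambda$.

Rank the sample points on each side of $t^*$ by their distance from $t^*$. Suppose that $I$ contains $m$ of them and that $V_j(t)$ is used. This window contains the points of ranks $\lceil m/2\rceil,\dots,m$, and one of these ranks is a power of two. So every peripheral window contains one of at most $2(J+1)$ given points. Each point lies in at most six windows per level, which leaves at most $CJ^2$ peripheral windows. ∎

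**Lemma 2.** *With probability at least $1-\delta/2$, the following hold for every level $j$, every central window $V$ of level $j$, every polynomial $\pi$ of degree at most $\ell$ with $|\pi|\le4$ on $V$, every interval $S$, and every $t$.*

*(a) $\|\xi_j\|_n\le C(b_j+\sqrt{k_j/n})$.*

*(b) $\|\pi\mathbf 1_V\|\le C(\|\pi\mathbf 1_V\|_n+\sqrt{k_j/n})$.*

*(c) $|(\mu_n-\mu)[\xi\mathbf 1_S]|\le C(\|\xi\|/\sqrt N+1/N)$ for $\xi\in\{\xi_j,\ \pi\mathbf 1_V,\ \tau\mathbf 1_{I_t},\ \mathbf 1_{I_t},\ \mathbf 1_{I_t\setminus V}\}$.*

*Proof.* Let $|\xi|\le B$ and $Z=\sup_S|(\mu_n-\mu)[\xi\mathbf 1_S]|$, where the supremum is over intervals and can be restricted to a countable family. Symmetrization, followed by Doob's $L^2$ inequality along the ordered sample, gives $\mathbb EZ\le8\|\xi\|/\sqrt n$. Talagrand's inequality, in the form of Bousquet (2002), gives $Z\le2\mathbb EZ+\|\xi\|\sqrt{2x/n}+3Bx/n$ with probability at least $1-e^{-x}$. Thus, with probability at least $1-e^{-C'k}$,
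$$Z\le C\big(\|\xi\|\sqrt{k/n}+Bk/n\big).\tag{3}$$

Part (a) follows from (3) with $k=k_j$ for the function $\xi_j^2$, whose norm is at most $3b_j$. Part (c) for $\xi_j$ is (3) with $k=\Lambda$.

For a central $V$, choose polynomials $\phi_0,\dots,\phi_\ell$ of degree at most $\ell$ that are orthonormal for the uniform law on $V$ and orthogonal for $\mu$ restricted to $V$. This is possible by simultaneous diagonalization, and $|\phi_i|\le C$ on $V$. If $\pi=\sum_ic_i\phi_i$, then $|c_i|\le4$ and $|c_i|\,\|\phi_i\mathbf 1_V\|\le\|\pi\mathbf 1_V\|$. Applying (3) with $k=\Lambda$ to each $\phi_i\mathbf 1_V$ gives (c) for $\pi\mathbf 1_V$. Applying it with $k=k_j$ to each $\phi_i\phi_{i'}\mathbf 1_V$, whose norm is at most $C\|\phi_i\mathbf 1_V\|$, gives
$$\|\pi\mathbf 1_V\|^2-\|\pi\mathbf 1_V\|_n^2\le C\big(\|\pi\mathbf 1_V\|\sqrt{k_j/n}+k_j/n\big).$$
This implies (b).

Finally, let $\xi\in\{\tau,1,\mathbf 1_{V^c}\}$. For each side of $t^*$ and each $m=0,\dots,J$, let $S_m$ be the union of the $I_t$ on that side with $\|\xi\mathbf 1_{I_t}\|^2\le2^{-m}$. These intervals are nested, so $\|\xi\mathbf 1_{S_m}\|^2\le2^{-m}$. Apply (3) with $k=\Lambda$ to each $\xi\mathbf 1_{S_m}$. For a given $t$, the largest admissible $m$ satisfies $2^{-m}\le2\|\xi\mathbf 1_{I_t}\|^2+1/n$. This proves the remaining cases of (c), using $CJ^2$ events. ∎

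Define $e(t)=|\hat\Delta(t^*,t)-\mathcal R(t)|$ and $\eta(t)=\|\tau\mathbf 1_{I_t}\|/\sqrt N+1/N$.

**Lemma 3.** *On the events of Lemmas 1 and 2, the following hold for every $t$.*

*(a) $e(t)\le C\{\sqrt{\mu_n(I)/N}+\eta(t)\}$.*

*(b) Suppose that the comparison of $t$ with $t^*$ uses $(V,k)$ at level $j$, that $V$ is not peripheral, and that $b_j\le N^{-1/2}$. Then, with $a=\max\{b_j,\sqrt{k/n}\}$,*
$$e(t)\le C\Big\{\sup_{g\in\mathcal G(\sigma_j,a)}|\mu[g\mathbf 1_I]|+\sqrt{\mu(I\setminus V)/N}+\eta(t)\Big\}.$$

*Proof.* Let $\theta=\mu_n[\tau\mathbf 1_I]$, and let $\hat\theta$ be the point reached after all the moves. By Lemma 2(c), $e(t)\le|\hat\theta-\theta|+C\eta(t)$. For large $A$, Lemma 1(a) gives $\mu_n[\tau\mathbf 1_S]\in\mathcal E(S)$ for every $S$ that occurs. In particular, $\mathcal E(I)$ contains both $\theta$ and $\hat\theta$, which proves (a).

*Step 1: the moves.* If $y'$ is the point of a closed interval $\mathcal I$ nearest to $y$, then $|y'-\theta|\le\max\{|y-\theta|,\operatorname{dist}(\theta,\mathcal I)\}$. Indeed, if $y<y'=\min\mathcal I$, then either $\theta\ge y'$ and the error decreases, or $\theta<y'$ and the new error equals the distance. The case $y>y'$ is symmetric. Consequently,
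$$|\hat\theta-\theta|\le\max\Big\{\max_{y\in\mathcal I_j}|y-\theta|,\ \max_{j'>j}\operatorname{dist}(\theta,\mathcal I_{j'})\Big\},\tag{4}$$
where $j'$ ranges over the levels used. The first term is at most
$$\max_{q\in\mathcal C_{V,k}}|\mu_n[(q-\tau)\mathbf 1_V\mathbf 1_I]|+2A\sqrt{\mu_n(I\setminus V)/N}.$$
If level $j'$ uses $(V',k')$, then $\operatorname{dist}(\theta,\mathcal I_{j'})\le|\mu_n[(q-\tau)\mathbf 1_{V'}\mathbf 1_I]|$ for any one choice of $q\in\mathcal C_{V',k'}$.

*Step 2: the fits.* Suppose that $(V',k')$ is used, and that $V'\subset U_{4\sigma_i}$ and $k'\ge k_i$ for some level $i$. Then $q_i\in\mathcal P(V')$. Projection onto a closed convex set is nonexpansive, so Lemmas 1(b) and 2(a) give
$$\|(\hat q_{V',k'}-q_i)\mathbf 1_{V'}\|_n\le\|\tilde q_{V',k'}-\Pi_{V'}\tau\|_n+\|\xi_i\|_n\le C_1\big(b_i+\sqrt{k'/n}\big),$$
with $C_1$ independent of $A$. Take $A\ge2C_1$. Then
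$$b_i\le\sqrt{k'/n}\quad\Longrightarrow\quad q_i\in\mathcal C_{V',k'}.\tag{5}$$
If $V'$ is central of level $i$, Lemma 2(b) also gives
$$\|(q-q_i)\mathbf 1_{V'}\|+\|(q-\tau)\mathbf 1_{V'}\|\le C\big(b_i+\sqrt{k'/n}\big)\qquad\text{for all }q\in\mathcal C_{V',k'}.\tag{6}$$

*Step 3: the errors belong to a multiple of $\mathcal G(\sigma_j,a)$.* Let $g=(q-\tau)\mathbf 1_{V'}$ with $q\in\mathcal P(V')$, so that $|g|\le3$. If $U_r\subset V'$ and $q^{(r)}$ attains $b_\tau(r)$, then $(q-q^{(r)})/C\in\mathcal P(U_r)$ for $C\ge3$. Hence
$$b_{g/C}(r)\le b_\tau(r)\qquad\text{whenever }U_r\subset V'.\tag{7}$$
I claim that $g/C\in\mathcal G(\sigma_j,a)$ in each case needed for (4).

- For $V'=V$ and any $q\in\mathcal C_{V,k}$, the claim follows from (6) and (7).
- Let $V'$ be central of level $i>j$. Choose $q=q_i$ if $b_i\le\sqrt{k'/n}$, and any $q\in\mathcal C_{V',k'}$ otherwise. By (5) and (6), $q\in\mathcal C_{V',k'}$ and $\|g\|\le Cb_i\le Ca$. For $r\le\sigma_i$, use (7). For $r>\sigma_i$, we have $b_{g/C}(r)\le b_i\le b_\tau(64r)$.
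- Let $V'=V_{j'}(t)$ be peripheral with $j'>j$. Then level $j$ is joint. Otherwise $V=V_j(t^*)$ and $V'\subset V_j(t)$ would be disjoint, and each would contain more than half of the sample points of $I$. Let $i\ge j$ be the last joint level. By (G2), $\sigma_i/2<u<2\sigma_i$ and $u>5\sigma_{j'}$. All points of $V'$ are thus at distance between $2u/5$ and $8u/5$ from $t^*$, so $V'\subset U_{4\sigma_i}$. Since $k'=\Lambda$ and $b_i\le b_j\le N^{-1/2}$, (5) allows $q=q_i$, and then $\|g\|\le b_i\le a$. If $U_r$ misses $V'$, then $b_{g/C}(r)=0$. Otherwise $r>\sigma_i/5$, and $b_{g/C}(r)\le b_i\le b_\tau(64r)$.

*Step 4: passing from $\mu_n$ to $\mu$.* In each case, with $i=j$ in the first, $g=(q-q_i)\mathbf 1_{V'}-\xi_i\mathbf 1_{V'}$. The first summand is zero for a peripheral window, and has norm at most $CN^{-1/2}$ for a central one by (6). Also $\|\xi_i\|\le N^{-1/2}$. Lemma 2(c) therefore gives $|(\mu_n-\mu)[g\mathbf 1_I]|\le C/N$. It also gives $\mu_n(I\setminus V)\le2\mu(I\setminus V)+C/N$. Substituting these bounds in (4) proves (b). ∎

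**Lemma 4.** *$\mathcal R(\hat t_n)\le\sup_t\{4e(t)-\mathcal R(t)\}$.*

*Proof.* Let $G=\sup_t\{2e(t)-\mathcal R(t)\}$. By (1), antisymmetry, and $\mathcal R\ge0$,
$$\mathcal R(\hat t_n)-e(\hat t_n)\le\max_s\hat\Delta(s,\hat t_n)\le\max_s\hat\Delta(s,t^*)\le\sup_s\{e(s)-\mathcal R(s)\}\le G/2.$$
Also $2e(\hat t_n)\le G+\mathcal R(\hat t_n)$. Together these give $\mathcal R(\hat t_n)\le2G$, which implies the claim. ∎

The lower bounds use Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov, 2009, Lemma 2.3). If $H^2(P,Q)\le1$, it implies that every event $E$ satisfies
$$P^m(E)+Q^m(E^c)\ge\tfrac12\exp\{-2mH^2(P,Q)\}.\tag{8}$$

**Lemma 5.** *(a) Suppose that $H^2(P_\pm,P)\le K_1/N\le1/4$. Suppose also that, up to additive constants, $W_\pm(s)=c_\pm\,\mu[(\tau\pm\gamma)\mathbf 1_{(s,1]}]$ on $[0,1]$, with $c_\pm\ge2/3$. Then for every $t$ and every policy based on $m\le\lambda N/(25K_1)$ observations,*
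$$\max_\pm\mathcal R_\delta(\tilde t_m,P_\pm)\ge\tfrac13|\mu[\gamma\mathbf 1_{I_t}]|-\mathcal R(t).$$

*(b) Under Assumptions 1–3, for every bounded $\gamma$ on $[0,1]$ there are $P_\pm$ satisfying Assumption 1, with the same law of $(X,D)$ as $P$ and CATEs $\tau\pm\gamma$, such that $H^2(P_\pm,P)\le32\|\gamma\|^2/\nu^2$ and $\mathbb E_\pm[\Gamma^2\mid X]\le2+2\gamma(X)^2/\nu^2$ on $[0,1]$.*

*Proof.* (a) Let $G_\pm(s)=\mu[(\tau\pm\gamma)\mathbf 1_{(s,1]}]$. The sum $G_++G_-$ is maximized at $t^*$. Hence, for every $s$,
$$3\max_\pm\mathcal R_\pm(s)\ge\sum_\pm\{\sup G_\pm-G_\pm(s)\}\ge\sum_\pm\{\sup G_\pm-G_\pm(t^*)\}\ge|\mu[\gamma\mathbf 1_{I_t}]|-\mathcal R(t).$$
The last step holds because both summands are nonnegative and one of the two numbers $G_\pm(t)-G_\pm(t^*)$ equals the right side.

Let $\omega$ be the claimed lower bound and $E=\{\mathcal R_+(\tilde t_m)\ge\omega\}$. On $E^c$ we have $\mathcal R_-(\tilde t_m)\ge\omega$. Since $H^2(P_+,P_-)\le4K_1/N$ and $8\lambda/25<\lambda/3\le\log(1/(4\delta))$, inequality (8) gives $P_+^m(E)+P_-^m(E^c)>2\delta$. One of the two probabilities exceeds $\delta$.

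(b) Only the conditional marginals of $Y_0$ and $Y_1$ affect the data and welfare, so take them independent given $X$. Let $\varepsilon=Y_1-\mathbb E[Y_1\mid X]$ and
$$\zeta=\frac{\operatorname{sign}\varepsilon-\mathbb E[\operatorname{sign}\varepsilon\mid X]}{\mathbb E[|\varepsilon|\mid X]}.$$
Then $|\zeta|\le2/\nu$, $\mathbb E[\zeta\mid X]=0$ and $\mathbb E[\zeta Y_1\mid X]=1$. Where $|\gamma(x)|\le\nu/4$, multiply the conditional law of $Y_1$ by $1\pm\gamma(x)\zeta$. Elsewhere, add $\pm\gamma(x)$ to $Y_1$.

The conditional squared Hellinger distance is at most $4\gamma(x)^2/\nu^2$ in the first case, and at most $2\le32\gamma(x)^2/\nu^2$ in the second. The moment bound follows from $p(x)\ge\mathbb E[Y_1^2\mid X=x]\ge\nu^2$. ∎

**Lemma 6.** *Let $N\ge1$ and $u=|t-t^*|$.*

*(a) Let $\sigma\le1$. Suppose that $X$ has a density with values in $[1/F,F]$ on $U_\sigma$, and that $b_\tau(r)\le Lr^{\beta+1/2}$ for $r\le64\sigma$. Then, for $g\in\mathcal G(\sigma,a)$ and $u\le\sigma$,*
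$$|\mu[g\mathbf 1_{I_t}]|\le C\{u(L\sigma^\beta+a/\sqrt\sigma)+1/N\},\qquad C=C(\ell,F,\beta).$$

*(b) Under Assumptions 1, 2 and 4, $\psi(t)\le C\{\bar\psi(u)+1/N\}$, where $C=C(\ell,F,L,\beta)$ is bounded over $\beta\in[1,2]$.*

*Proof.* (a) If $u<1/N$, use $|g|\le1$. Otherwise let $\pi_r$ attain $b_g(r)$. By equivalence of norms, every polynomial $\pi$ of degree at most $\ell$ satisfies $\sup_{U_r}|\pi|\le Cr^{-1/2}\|\pi\mathbf 1_{U_r}\|$ for $r\le\sigma$. Thus $\sup_{U_\sigma}|\pi_\sigma|\le Ca/\sqrt\sigma$, and
$$\sup_{U_r}|\pi_r-\pi_{r'}|\le CLr^\beta\qquad\text{for }u\le r\le r'\le\min\{2r,\sigma\}.$$
Summing along $u,2u,4u,\dots,\sigma$ gives $\sup_{U_u}|\pi_u|\le C(L\sigma^\beta+a/\sqrt\sigma)$. By Cauchy–Schwarz, $|\mu[(g-\pi_u)\mathbf 1_{I_t}]|\le CLu^{\beta+1}$, and (a) follows.

(b) We have $b_\tau(r)\le\sqrt{2F}Lr^{\beta+1/2}$: use the polynomial $q$ of Assumption 4 if $Lr^\beta\le1$, and zero otherwise. Let $\sigma=N^{-1/(2\beta+1)}$. For $u>\sigma$, use $\psi(t)\le2\sqrt{Fu/N}$.

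For $u\le\sigma$, part (a) bounds the first term of $\psi$ by $C(u\sigma^\beta+1/N)$. Since $|q|\le1+L$ on $[0,1]$ and $q(t^*)=0$, we have $|\tau|\le Cu^{\min(\beta,1)}$ on $I_t$. The second term of $\psi$ is therefore at most $Cu^{\min(\beta,1)}\sqrt{u/N}$. This is at most $Cu/\sqrt N$ if $\beta\ge1$, and at most $C(u^{2\beta+1}+1/N)$ if $\beta<1$. Both are at most $C(u\sigma^\beta+1/N)$. ∎

### Theorem 1

*Proof.* Work on the events of Lemmas 1 and 2. By Lemma 4, it suffices to show that
$$e(t)\le C\{\psi(t)+1/N\}\qquad\text{for every }t\ne t^*.\tag{9}$$
For $S\subset I$, let $g_S=\min\{1,(N\mu(S))^{-1/2}\}\mathbf 1_S$. Then $|g_S|\le1$, $\|g_S\|\le N^{-1/2}$, and $\mu[g_S]\ge\sqrt{\mu(S)/N}-1/N$. Hence
$$g_S\in\mathcal G\quad\Longrightarrow\quad\sqrt{\mu(S)/N}\le\psi(t)+1/N.\tag{10}$$

Suppose first that $b_{J-3}>N^{-1/2}$. For $r\ge1/N$ we have $64r\ge4\sigma_{J-3}$, so $b_\tau(64r)>N^{-1/2}$ and $g_I\in\mathcal G$. Then (9) follows from Lemma 3(a), Lemma 2(c) and (10).

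Otherwise, let $j\le J-3$ be the first level with $b_j\le N^{-1/2}$. If $j=0$, this level is joint, its window is $[0,1]$, and Lemma 3(b) gives (9).

Let $j\ge1$. For $r\ge\sigma_{j+3}$ we have $b_\tau(64r)\ge b_{j-1}>N^{-1/2}$, so the roughness constraint at these radii follows from the norm constraint. Thus
$$\mathcal G(\sigma_j,N^{-1/2})\subset\mathcal G(\sigma_{j+3},N^{-1/2})\subset\mathcal G.\tag{11}$$
If level $j$ is joint, its window contains $I$, and Lemma 3(b) with (11) gives (9).

If level $j$ is not joint, then level $j+3$ is split. Let $V=V_{j+3}(t^*)$ and $S=I\setminus V$. The function $g_S$ vanishes on $U_{\sigma_{j+3}}$, so it belongs to $\mathcal G$ by (11). If $V$ is used, (9) follows from Lemma 3(b) at level $j+3$, together with (10) and (11). If $V$ is not used, then
$$\mu_n(I)\le2\mu_n(S)\le4\mu(S)+C/N,$$
and (9) follows from Lemma 3(a) and (10). ∎

### Theorem 2

*Proof.* Write $\Omega=\Omega_P(N,z)$. If $\Omega\le K/N$, take $P_\pm=P$. Since $\Omega\le2z/\sqrt N$, enlarging $K$ covers every bounded range of $N$. I may therefore assume the condition $K_1/N\le1/4$ of Lemma 5(a), for the constants $K_1=K_1(z,\nu)$ that arise below.

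Choose $t$ and $g\in\mathcal G$ such that
$$z|\mu[g\mathbf 1_{I_t}]|+z\|\tau\mathbf 1_{I_t}\|/\sqrt N-\mathcal R(t)\ge\Omega-1/N.$$

Suppose that the first term is at least as large as the second. Apply Lemma 5(b) with $\gamma=6zg$. Part 1 follows, since $\mathcal G$ is closed under multiplication by numbers in $[-1,1]$. Lemma 5(a) gives the lower bound $2z|\mu[g\mathbf 1_{I_t}]|-\mathcal R(t)\ge\Omega-1/N$.

Suppose instead that the second term is larger. If $\sqrt N\|\tau\mathbf 1_{I_t}\|<12z$, then $\Omega\le(24z^2+1)/N$ and there is nothing to prove. Otherwise put
$$w=\frac{6z\,\tau\mathbf 1_{I_t}}{\sqrt N\,\|\tau\mathbf 1_{I_t}\|},\qquad d\mu_\pm=\frac{1\pm w}{1\pm\mu[w]}\,d\mu,$$
and keep all conditional laws given $X$. Then $|w|\le1/2$ and $\tau_\pm=\tau$. Bounding $H^2$ by the chi-squared divergence gives $H^2(P_\pm,P)\le4\|w\|^2=144z^2/N$. Lemma 5(a) applies with $\gamma=\tau w$ and $c_\pm=1/(1\pm\mu[w])$. It gives the lower bound $2z\|\tau\mathbf 1_{I_t}\|/\sqrt N-\mathcal R(t)\ge\Omega-1/N$. ∎

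### Theorem 3

*Proof.* Fix an infinitely differentiable $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$, and let $B=8\max\{1,\sup|\varphi'|\}$. Let $X$ be uniform on $[0,1]$, $p=1/2$, $Y_0=0$, and $P(Y_1=\pm1/2\mid X)=1/2\pm\tau(X)$. Let $P_0$ have CATE $\tau_0(x)=(x-1/2)/4$.

Put $M=n/\log\log n$. Let $\mathcal J$ be the set of $j$ with $M^{-1/3}\le\sigma_j\le M^{-1/5}$, which has at least $c\log n$ elements for large $n$. For $j\in\mathcal J$, define $\beta_j\in[1,2]$ by $\sigma_j^{2\beta_j+1}=1/M$. Let $P_j$ have CATE $\tau_0+\gamma_j$, where
$$\gamma_j(x)=a_j\,\varphi\big((x-1/2)/\sigma_j\big),\qquad a_j=\sigma_j^{\beta_j}/B\ge M^{-2/5}/B.$$
This CATE has slope at least $1/8$ and vanishes at $t_j=1/2-4a_j$, so the regret of $t$ is at least $(t-t_j)^2/16$. Its first-order Taylor remainder at distance $y$ from $t_j$ is at most $Ca_j\min\{y^2/\sigma_j^2,\,y/\sigma_j\}\le Cy^{\beta_j}$. Thus $P_j$ satisfies Assumption 4 with exponent $\beta_j$ and fixed constants, and $P_0$ satisfies it with exponent $2$.

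Suppose that a policy satisfies the stated bound for infinitely many $n$. By Lemma 6(b), its regret quantile under $P_j$ is at most $CN_n^{-2\beta_j/(2\beta_j+1)}$. This is $o(a_j^2)$ uniformly in $j$, because $N_n/M\to\infty$. Under $P_0$ the quantile is $o(M^{-4/5})$. For large $n$ in this sequence, the event $E=\{|\tilde t_n-1/2|\le M^{-2/5}/B\}$ therefore satisfies
$$P_0^n(E)\ge1-\delta,\qquad P_j^n(E)\le\delta\quad(j\in\mathcal J).\tag{12}$$

Let $Z_j=dP_j^n/dP_0^n$. Since $(1/4-\tau_0^2)^{-1}\le5$ and $\int\gamma_j\gamma_{j'}\le4B^{-2}M^{-1}2^{-|j-j'|/2}$,
$$\mathbb E_0[Z_jZ_{j'}]\le\Big(1+5\int\gamma_j\gamma_{j'}\Big)^n\le\exp\big\{\tfrac12\,2^{-|j-j'|/2}\log\log n\big\}.$$
Average this over $\mathcal J^2$. The pairs with $|j-j'|\le\log\log n$ contribute $O(\log\log n/\sqrt{\log n})$, and the others contribute at most $1+o(1)$. The average of the $Z_j$ has mean one, so it tends to one in $L^2(P_0^n)$. Hence the average of the $P_j^n(E)$ differs from $P_0^n(E)$ by $o(1)$, contradicting (12). ∎

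### Theorem 4

*Proof.* Part 1 follows from Theorem 1 and Lemma 6(b).

For part 2, let $t$ attain $\bar\Omega_P(N,z)$, and put $u=|t-t^*|$ and $r=\max\{u,N^{-1/(2\beta+1)}\}$. With $\varphi$ as above, define on $[0,1]$
$$\gamma(x)=3zF(Nr)^{-1/2}\varphi\big((x-t^*)/r\big).$$
Then $\mu[\gamma\mathbf 1_{I_t}]\ge3z\bar\psi(u)$ and $\|\gamma\|^2\le36z^2F^3/N$. Since $(Nr)^{-1/2}\le r^\beta$ and $r\le1$, the $\beta$-Hölder norm of $\gamma$ is bounded by a constant depending only on $(z,F,\beta)$. Apply Lemma 5(b) and then Lemma 5(a). Bounded values of $N$ are handled as in Theorem 2. ∎

### Theorem 5

*Proof.* Let $N=n/\Lambda$ and $u=|t-t^*|$. In part 2, optimality of the interior point $t^*$ gives $\tau(t^*)=0$ and $\tau'(t^*)>0$. Hence $\mathcal R(t)\ge cu^2$ near $t^*$. By uniqueness and continuity, this extends to $[0,1]$ with a smaller $c$.

In both parts, $\mu(I_t)\le Cu$ and $\|\tau\mathbf 1_{I_t}\|\le Cu$. Moreover, $b_\tau(r)\le Cr^{h+1/2}$ in part 1, and Taylor's theorem gives $b_\tau(r)=o(r^{h+1/2})$ in part 2.

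Fix an integer $m$ and let $j=\lfloor J/(2h+1)\rfloor-m$. Up to absolute constant factors, $\sigma_j$ equals $2^mn^{-1/(2h+1)}$. Also $k_j\le\lambda+|m|+1$. In part 1, choose $m$ sufficiently negative that $b_j^2\le1/n$. In part 2, this inequality holds for each fixed $m$ once $n$ is large. Let $L_n=\sup_{0<r\le64\sigma_j}b_\tau(r)/r^{h+1/2}$, and work on the events of Lemmas 1 and 2.

If $u\le\sigma_j$, level $j$ is joint. Lemmas 3(b) and 6(a) then give
$$e(t)\le C\{u\epsilon_n+u/\sqrt N+1/N\},\qquad\epsilon_n=L_n\sigma_j^h+\sqrt{k_j/(n\sigma_j)}.$$
If $u>\sigma_j$, Lemmas 3(a) and 2(c) give $e(t)\le C\{\sqrt{u/N}+1/N\}$. Since $h\ge2$, we have $N\sigma_j^3\to\infty$, so $4e(t)\le\mathcal R(t)$ for all such $t$ once $n$ is large. Lemma 4 now yields
$$\mathcal R_\delta(\hat t_n,P)\le C(\epsilon_n^2+1/N),$$
with $C$ independent of $m$.

In part 1, $L_n$ is bounded, and the claim follows for $n$ above a level that depends only on the stated constants. Smaller $n$ are covered by enlarging $C$, since $\mathcal R\le1$. In part 2, $L_n\to0$, so
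$$\limsup_n\,n^{2h/(2h+1)}\mathcal R_\delta(\hat t_n,P)\le C(\lambda+|m|+1)2^{-m}.$$
The policy does not depend on $m$, and letting $m\to\infty$ completes the proof. ∎

### Theorem 6

*Proof.* Write $y=x-1/2$ and $v=c_0n^{-1/3}$, with $0<c_0\le1/16$. On $[0,1]$, set
$$\tau_0=\frac y4,\qquad f_0=\frac34,\qquad\tau_1=\frac{y-v}4,\qquad f_1=\begin{cases}\dfrac34\cdot\dfrac{y}{y-v}&\text{if }|y|>4v,\\[2mm] \dfrac34&\text{otherwise.}\end{cases}$$
Both $f_0$ and $f_1$ take values in $[3/5,1]$. Under $P_i$, let $X$ have density $f_i$ on $[0,1]$, and place the remaining mass outside $[0,1]$ with zero outcomes. Take $p=1/2$, $Y_0=0$, and $Y_1\in\{-1/2,0,1/2\}$ with
$$f_i(x)\,P_i(Y_1=\pm1/2\mid X=x)=1/4\pm\tau_i(x)f_i(x).$$
These are valid probabilities, the CATE is $\tau_i$, and Assumptions 1 and 2 hold. The optimal thresholds are $t_0=1/2$ and $t_1=1/2+v$, and the regret of $t$ under $P_i$ is at least $(t-t_i)^2/16$.

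Both CATEs are linear, so $b_{\tau_i}\equiv0$. Lemma 6(a) with $L=0$ and $\sigma=1$, together with $\|\tau_i\mathbf 1_{I_t}\|\le|t-t_i|$, gives $\psi(t)\le C\{|t-t_i|/\sqrt N+1/N\}$. Theorem 1 then bounds the TWM regret quantile by $C/N$.

For the lower bound, replace each observation with $\Gamma=0$ by a blank. Under $P_i$ a blank has probability $3/4$, and the outcome $(X,\Gamma)=(x,\pm1)$ has density $\frac12(1/4\pm\tau_if_i)\ge1/32$ on $[0,1]$. The products $\tau_0f_0$ and $\tau_1f_1$ agree for $|y|>4v$ and differ by $3v/16$ elsewhere. The squared Hellinger distance between the reduced laws is therefore at most $Cv^3=Cc_0^3/n$.

Choose $c_0$ so small that the right side of (8), with $m=n$, exceeds $1/4$. Apply (8) to $E=\{\tilde t_n\ge1/2+v/2\}$. For some $i$, we obtain $|\tilde t_n-t_i|\ge v/2$ with $P_i^n$-probability greater than $1/8\ge\delta$. On that event the regret is at least $v^2/64$. ∎
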